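# THE PARITY OF THE NUMBER OF SOR SWEEPS IN INCOMPLETE BLOCK JACOBI METHODS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The incomplete block Jacobi method applies $s$ SOR sweeps to each subdomain between two exchanges of interface data. The case $s=1$ is the JSOR method of Scott and Xie. We ask how the convergence rate, optimized over $0<\omega<2$, depends on $s$. We treat the five-point Poisson problem on the unit square, with mesh size $h$, $p\ge2$ equal strips of even width, and red-black sweeps. For fixed $s$ and sufficiently wide strips, the answer depends on the parity of $s$. For every even $s$ the best rate is of order $h^2$, as for the Jacobi method. For every odd $s\ge3$ it is at least a constant times $h/p$. For $s=1$ and fixed $p$ it is of order $h/\log(1/h)$. Thus, for fixed $p$ and $h\to0$, two sweeps are slower than one, and three sweeps are faster than one, both by unbounded factors.

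**Key words.** SOR, JSOR, block Jacobi, two-stage methods, red-black ordering, interface instability.

**AMS(MOS) subject classifications.** 65F10, 65Y05.

## 1. Introduction.

A simple way to run SOR on $p$ processors is to partition the grid and let each processor sweep its own subdomain, keeping the values owned by its neighbors frozen. If data are exchanged after every sweep, this is the JSOR method of Scott and Xie [10]. If they are exchanged after every $s$ sweeps, it is what they call an incomplete block Jacobi method.

Section 6 of [10] makes two remarks about $s$. The first is that additional sweeps evidently improve the convergence rate. The second, drawn from timings for $s=1,2,4,8,16$, is that a single sweep may nevertheless be the most efficient choice. This raises the question of whether $s$ can change the *order* of the rate.

We show that it can. Consider the Poisson model problem on $p\geq 2$ strips of $m$ grid lines each, with $m$ even and red-black sweeps. Let $R_s$ be the asymptotic rate for the best $\omega\in(0,2)$. For fixed $s$ and large $m$ we prove

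$$
\begin{array}{ll}
ch^2\le R_s\le Ch^2 & \text{for even } s \quad\text{(Theorem 4.1)},\\[2pt]
R_s\ge ch/p & \text{for odd } s\ge3 \quad\text{(Theorem 5.1)},\\[2pt]
ch/(p\log m)\le R_1\le C_p\,h/\log m & \text{for JSOR}\quad\text{(Theorem 6.1)}.
\end{array}
$$

Only the constant $C_p$, and the size of $m$ needed for that bound, depend on $p$. Both remarks therefore fail for red-black sweeps on fine grids. With two sweeps, overrelaxation gains only a constant factor. With three sweeps, the method attains the order of block Jacobi with exact strip solves, and for fixed $p$ that of optimal sequential SOR.

A small calculation suggests the cause. Take $\omega=2$, start from zero on a half-plane, and freeze the adjacent grid line at the value $1$. After one, two and three sweeps, the red values on the first line are $\frac12$, $\frac98$ and $\frac{15}{16}$. If the exchange takes place at an overshoot, two neighboring strips amplify each other's errors.

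Incomplete block Jacobi methods are two-stage methods. For a fixed problem with convergent inner and outer iterations, they converge when $s$ is large enough [9]. For M-matrices and $\omega\le1$ they converge for every $s$ [5, 8], and the dependence of the rate on $s$ is examined in [8]. The positive definite theory [2, 3] and the theory of hybrid smoothers [1, 13] rest on energy estimates, usually with modified diagonal blocks or damping. For JSOR on strips, the energy condition [10, Theorem 3.3] covers $\omega<8/5$. These results do not decide what happens as $h\to0$ and $\omega\to2$, and we know of no earlier statement of the parity effect above. A different route to the SOR rate is PSOR [12], which changes the communication pattern.

Our approach uses two older ideas. One is Garabedian's view of SOR as a damped wave equation [6]. The other is the normal mode analysis of boundaries and interfaces [7, 11]. In particular, Trefethen [11] showed that repeated reflections can turn a marginal interface mode into a growing one, and this is the mechanism in Section 6.

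Section 2 reduces the eigenvalue problem to the interfaces, and Section 3 analyzes a single interface between two half-planes. Sections 4, 5 and 6 treat even $s$, odd $s\ge3$ and $s=1$. Section 7 contains the conclusions.

## 2. The method and its interface equation.

Let $n=pm$, with $p\ge2$ and $m$ even, and let $h=1/(n+1)$. The unknowns are at the points $(l,j)$, $1\le l,j\le n$. Strip $k$ consists of the rows $(k-1)m<j\le km$. We scale the five-point Dirichlet matrix to have unit diagonal and write

$$A=A_0-E,\qquad A_0=I-T.$$

Here $T$ contains the couplings $\frac14$ within the strips, and $E$ those across the cuts. The smallest eigenvalue of $A$ is $1-\cos\pi h$, and $\psi$ denotes its positive unit eigenvector. The Rayleigh quotient of $\psi$ shows that exact block Jacobi has rate $O(h/p)$.

Let $\Sigma=\operatorname{diag}((-1)^{l+j})$. The red points, where $\Sigma=1$, are relaxed first. Put

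$$\varepsilon=\frac2\omega-1>0,\qquad B=\tfrac12(I-\Sigma)T,\qquad P=\omega^{-1}I-B=\tfrac12(A_0+\varepsilon I+\Sigma T). \tag{2.1}$$

One iteration maps an error $x^0$ to $M_s(\omega)x^0=x^s$, where

$$x^{t+1}=x^t+P^{-1}(Ex^0-A_0x^t),\qquad t=0,\dots,s-1. \tag{2.2}$$

The best rate is $R_s=\sup_{0<\omega<2}\bigl(-\log\rho(M_s(\omega))\bigr)$. Norms without a subscript are Euclidean. Unless stated otherwise, the positive constants $c$ and $C$, and those implied by $\lesssim$ and $\asymp$, depend only on $s$.

Suppose that $M_sx=\Lambda x$ with $\Lambda\ne0$, and take $x^0=x$. Since $x^s=\Lambda x^0$, we can write $x^t=\sum_{\lambda^s=\Lambda}\lambda^ty_\lambda$ for $0\le t\le s$. Then (2.2) is equivalent to

$$\bigl((\lambda-1)P+A_0\bigr)y_\lambda=\pi_\lambda Ex,\qquad \pi_\lambda=\frac1s\sum_{t=0}^{s-1}\lambda^{-t},\qquad x=\sum_\lambda y_\lambda. \tag{2.3}$$

Let $\lambda=z^2$, and let $D_z$ be diagonal, with entries $1$ at red points and $z$ at black points. As in Young's theory [14],

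$$(\lambda-1)P+A_0=zD_z(\zeta I-T)D_z^{-1},\qquad 2\zeta=(1+\varepsilon)z+(1-\varepsilon)z^{-1}.$$

Let $x_\partial$ be the restriction of $x$ to the $2(p-1)$ rows adjacent to the cuts. Let $G(z)$ and $\hat E$ be the restrictions of $\frac14(\zeta I-T)^{-1}$ and $4E$ to these rows. Whenever the inverses exist, $\Lambda$ is an eigenvalue if and only if the *interface equation*

$$x_\partial=\mathbf H(\Lambda)x_\partial,\qquad \mathbf H(\Lambda)=\sum_{\lambda^s=\Lambda}\pi_\lambda z^{-1}D_zG(z)D_z^{-1}\hat E, \tag{2.4}$$

has a nonzero solution.

For $\theta=\pi h,2\pi h,\dots,\frac n2\pi h$, let $V_\theta$ consist of the grid functions whose $j$th row is a combination of $\sin l\theta$ and $(-1)^{l+j}\sin l\theta$, for every $j$. These spaces are mutually orthogonal, span everything, and are invariant under all the matrices above. We work in one $V_\theta$ and use the two normalized coefficients on each row as coordinates. Then $\hat E$ acts between facing rows as $J=\operatorname{diag}(1,-1)$, and on each row

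$$D_z=\begin{bmatrix}d_+&d_-\\ d_-&d_+\end{bmatrix},\qquad d_\pm=\frac{1\pm z}2 .$$

For $w\notin[-1,1]$, let $\gamma(w)$ be the root of $\gamma+\gamma^{-1}=2w$ with $|\gamma|<1$. Set

$$g_\pm(z)=\gamma(2\zeta\mp\cos\theta),\qquad \tau_\pm=g_\pm^m .$$

The matrix $G$ does not mix the two coordinates, and for each of them it is obtained by inverting a tridiagonal Toeplitz matrix of order $m$. Its diagonal entries, and its entries joining the two ends of a strip, are

$$\frac{g_\pm(1-\tau_\pm^2)}{1-g_\pm^2\tau_\pm^2}\qquad\text{and}\qquad \pm\frac{\tau_\pm(1-g_\pm^2)}{1-g_\pm^2\tau_\pm^2}. \tag{2.5}$$

Let $G^\infty$ equal $\operatorname{diag}(g_+,g_-)$ on every row. With $|g_\pm|=e^{-\kappa_\pm}$, (2.5) gives

$$\|G-G^\infty\|\le\max_\pm\frac{|1-g_\pm^2|}{\sinh m\kappa_\pm}. \tag{2.6}$$

**LEMMA 2.1.** *Let $1/m\le\varepsilon\le1$, and let $z=e^{r+i\alpha}$ with $r\ge-h^2/\varepsilon$. Then $w=2\zeta\mp\cos\theta$ is not in $[-1,1]$, $\operatorname{Im}w$ has the sign of $\sin\alpha$, and*

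$$\sinh\kappa_\pm\ge\varepsilon|\sin\alpha|,\qquad \|G-G^\infty\|\le\frac8{m\varepsilon}.$$

*Proof.* We have

$$\zeta=(\cosh r+\varepsilon\sinh r)\cos\alpha+i(\sinh r+\varepsilon\cosh r)\sin\alpha .$$

The first bracket is at least $1-h^2$. The second is at least $\varepsilon/2$, because $\varepsilon\ge2h$. Since $\cos\theta\le1-4h^2$, it follows that

$$|\operatorname{Im}w|\ge\varepsilon|\sin\alpha|,\qquad |\operatorname{Re}w|>2|\cos\alpha|-1\ge1-2\sin^2\alpha .$$

Write $w=\cosh(\kappa+i\varphi)$ with $\kappa>0$. The first inequality gives $\sinh\kappa\ge\varepsilon|\sin\alpha|$. The second gives $\sin^2\varphi\le\sinh^2\kappa+4\sin^2\alpha$. Hence

$$|1-g_\pm^2|\le2(\sinh\kappa+|\sin\varphi|)\le8\varepsilon^{-1}\sinh\kappa .$$

Now use (2.6) and $\sinh m\kappa\ge m\sinh\kappa$. ∎

When $G$ is replaced by $G^\infty$, the cuts decouple, and $\mathbf H$ has one block $\left[\begin{smallmatrix}0&H\\H&0\end{smallmatrix}\right]$ for each cut. To compute the $2\times2$ matrix $H$, note that $g_-(z)=-g_+(-z)$ and

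$$z^{-1}D_z\begin{bmatrix}1&0\\0&0\end{bmatrix}D_z^{-1}J=z^{-2}\begin{bmatrix}d_+^2&d_+d_-\\ d_+d_-&d_-^2\end{bmatrix},\qquad \pi_\lambda z^{-2}=-\frac{1-\Lambda^{-1}}{4s\,d_+d_-}.$$

Let $\langle\cdot\rangle$ denote the average over the $2s$ roots of $z^{2s}=\Lambda$. With $g=g_+$ and $q=(z+1)/(z-1)$, we obtain

$$H=\frac{1-\Lambda^{-1}}2\begin{bmatrix}\langle qg\rangle&-\langle g\rangle\\-\langle g\rangle&\langle g/q\rangle\end{bmatrix}. \tag{2.7}$$

The singularity at $\Lambda=1$ is removable.

## 3. A half-plane analysis.

In this section $\varepsilon=0$, and $\eta=\sin^2(\theta/2)$ ranges over $[0,\frac12]$. Thus $g=\gamma(w)$ with $w=z+z^{-1}-1+2\eta$. This function is holomorphic in $|z|>1$, vanishes at infinity, and extends continuously to $|z|=1$. Put

$$u=g(1)=1+2\eta-2\sqrt{\eta+\eta^2},\qquad v=-g(-1)\in(0,\tfrac13),$$

so that $H(1)=\operatorname{diag}(u,-v)$. Let $\nu=(\Lambda+1)/(\Lambda-1)=\langle q\rangle=\langle1/q\rangle$. By (2.7),

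$$(1+\nu)(I+H)=\begin{bmatrix}\Phi&-\Gamma\\-\Gamma&\Psi\end{bmatrix},\qquad
\begin{aligned}\Phi&=1+\nu+\langle qg\rangle,\\ \Psi&=1+\nu+\langle g/q\rangle,\\ \Gamma&=\langle g\rangle.\end{aligned}$$

For $z=e^{\pm i\alpha}$, $0\le\alpha\le\pi$, write $\mu=\cos\alpha$, so that $w=2(\mu+\eta)-1$. We have $|w|\le1$ on the *band* $[\alpha_1,\alpha_2]$, where $\cos\alpha_1=1-\eta$ and $\cos\alpha_2=-\eta$. On the band $g=w\mp ir$ with $r=\sqrt{1-w^2}$. Off the band $g$ is real, and we set $r=0$. Define

$$W=\sqrt{(\mu+\eta)_+(1+\mu)},\qquad F=\tfrac12r\cot\tfrac\alpha2=W\sqrt{\Bigl(1-\frac\eta{1-\mu}\Bigr)_+},$$

and let $F_0$ be $F$ for $\eta=0$.

By conjugation symmetry, the points $\Lambda\ne1$ of the unit circle are represented by $\Lambda=-e^{2is\delta}$ with $0\le\delta<\pi/(2s)$. Then $\nu=i\tan s\delta$, and the roots $z$ are $e^{i(a_j+\delta)}$ and $e^{-i(a_j-\delta)}$, where

$$a_j=\frac{(2j-1)\pi}{2s},\qquad 1\le j\le s.$$

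We call the $2s$ numbers $a_j\pm\delta$ the *nodes*, and write $\sum'$ for a sum over them. Since $q=\mp i\cot(\alpha/2)$,

$$\operatorname{Re}\Phi=1-S,\qquad S=\frac1s{\sum}'F;\qquad\qquad \operatorname{Re}\Psi=1+S',\qquad S'=\frac1{2s}{\sum}'r\tan\frac\alpha2 .$$

The parity of $s$ enters through the following lemma.

**LEMMA 3.1.** *Let $t_s=\frac2s\sum_{a_j<\pi/2}F_0(a_j)$, the value of $S$ at $\eta=\delta=0$. If $s$ is even, then $t_s>1$. If $s$ is odd, then $1-t_s\ge0.736\,s^{-3/2}$.*

*Proof.* We have $\operatorname{Re}\sqrt{1+e^{2i\alpha}}=\sqrt{|\mu|(1+|\mu|)}$. Averaging the binomial series over $a_1,\dots,a_s$ gives

$$t_s=1-\sum_{k\ge1}(-1)^{k(s+1)}b_{ks},\qquad b_t=\left|\binom{1/2}{t}\right|.$$

The $b_t$ decrease strictly, which settles the even case. Log-convexity of the gamma function gives $b_t\ge t^{-3/2}/(2\sqrt\pi)$. Since $\sum k^{-3/2}=2.6123\ldots$, the odd case follows. ∎

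**LEMMA 3.2.** *Let $s\ge3$ be odd. Then $|\Gamma|^2\le4.7s^{-3}$ for $|\Lambda|\ge1$, and $\max_{|\Lambda|=1}S'+\sqrt{4.7s^{-3}}<1$.*

*Proof.* Write $g=\sum_{k\ge1}c_kz^{-k}$. Then $\Gamma=\sum_{k\ge1} c_{2ks}\Lambda^{-k}$, and

$$c_k=\frac4\pi\operatorname{Im}\int_{\alpha_1}^{\alpha_2}\sqrt{(\cos\alpha-\cos\alpha_1)(\cos\alpha_2-\cos\alpha)}\;e^{ik\alpha}\,d\alpha .$$

For $k\ge6$, move the path to the half-lines $\alpha_e+iy$, $y>0$, $e=1,2$. Put $Y=\cosh y$ and $b=2\eta(1-\eta)\le\frac12$. On these lines the fourth power of the modulus of the square root is

$$(Y-1)(Y-\cos2\alpha_e)\bigl(Y^2+b(Y-1)\bigr).$$

Its mean over $e=1,2$ is $(Y-1)(Y+b)(Y^2+b(Y-1))\le(Y^2-1)Y^2$. Hence

$$|c_k|\le\frac8\pi\int_0^\infty e^{-ky}\sqrt{\sinh y\cosh y}\,dy=\frac1\pi\,\mathrm B\Bigl(\frac{k-1}4,\frac32\Bigr),$$

where $\mathrm B$ is the beta function. The product of $k^{3/2}$ and the integral decreases in $k$, because $\sinh(2y)/y$ increases. Since $\mathrm B(\frac54,\frac32)<0.4995$, we get $|c_k|\le2.34k^{-3/2}$ for $k\ge6$. Summation gives the bound on $\Gamma$.

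Next, $r\le1$, and $r=0$ beyond $2\pi/3$. For $s=3$ this yields

$$S'\le\frac16\Bigl(\frac1{\cos(\pi/6)+\cos\delta}+\frac2{\cos\delta}\Bigr)<0.482,\qquad \sqrt{4.7s^{-3}}<0.418 .$$

For $s\ge5$, comparison with $\int_0^{2\pi/3}\tan\frac\alpha2\,d\alpha$ yields

$$S'\le\frac{\sqrt3}s+\frac{2\log2}\pi<0.788,\qquad \sqrt{4.7s^{-3}}<0.194 .\qquad ∎$$

**LEMMA 3.3.** *Let $s\ge3$ be odd, $|\Lambda|=1$ and $\Lambda\ne1$. Then $\operatorname{Re}\Phi>|\Gamma|^2$ or $|\operatorname{Im}\Phi|>|\Gamma|^2$.*

*Proof.* We first record some properties of $W$ and $F$, extended evenly to $[-\pi,\pi]$. With $b=\mu+(1+\eta)/2$,

$$-W^3W''=\tfrac14(1-\eta)^2\sin^2\alpha+\mu bW^2\qquad(|\alpha|<\alpha_2).$$

For $\mu<0$ we have $|\mu|bW^2=|\mu|(\eta-|\mu|)\,b(1+\mu)\le\frac14\eta^2\sin^2\alpha$. Hence $W$ is concave on $[-\alpha_2,\alpha_2]$. On the band, $F$ is the product of two nonnegative concave functions, one decreasing and one increasing, so $F$ is concave there. Also

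$$\int_{-\pi}^\pi W\,d\alpha=\pi(1+\eta),\qquad \int_{-\pi}^\pi F\,d\alpha=\pi u .$$

The first integral is evaluated by substituting $\sin(\alpha/2)$. The second is the mean value property of $q(u-g)$, whose real part on the circle is $2F$.

*Case 1: $a_1-\delta\le\alpha_1$.* Then $F$ vanishes at the first node. We show that $1-S>4.7s^{-3}$.

Let $s=3$. Since $F\le F_0$ for $\mu\ge\frac12$, and $r\le1$,

$$S\le\frac13\Bigl(F_0\bigl(\tfrac\pi6\bigr)+\frac1{\cos\delta}\Bigr)<0.81 ,$$

while $4.7/27<0.175$.

Let $s\ge5$, so that $4.7s^{-3}\le0.188/s$. The arguments of the roots $z$ form a progression with step $d=\pi/s$. Compare $W$ with the inscribed polygon on $[-\alpha_2,\alpha_2]$, and use $W(\alpha_2-t)\le\sqrt{2t}$. This gives

$$\frac1s{\sum}'W\le1+\eta+\frac1\pi\max_{0\le t\le d}(d-t)\sqrt{2t}\le1+\eta+\frac{0.432}s. \tag{3.1}$$

If $\eta\le0.7/s$, we remove the first node from (3.1). There $W\ge F_0(\pi/10)>1.362$, so

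$$1-S\ge(1.362-0.7-0.432)/s=0.23/s .$$

If $\eta>0.7/s$, we use that $W-F$ is nonincreasing in $|\alpha|$ and at most $\sqrt3$. Thus $\frac1s\sum'(W-F)\ge1+\eta-u-\sqrt3/s$. The function $1-u$ is increasing and concave in $\eta$, vanishes at $0$, and exceeds $0.518$ at $\eta=0.14$. So $1-u\ge2.59/s$, and (3.1) gives $1-S\ge0.42/s$.

*Case 2: $\alpha_1<a_1-\delta$.* Now $\eta<1-\cos a_1<0.134$ and $\alpha_2<\pi/2+a_1$. At every node, $\operatorname{Re}g=w$ if $\alpha\le\alpha_2$, and $\operatorname{Re}g=w+\sqrt{w^2-1}$ otherwise. Since $\langle qw\rangle=(1+2\eta)\nu$,

$$\operatorname{Im}\Phi=(2+2\eta)\tan s\delta-\frac1{2s}\sum_j\bigl(f(a_j+\delta)-f(a_j-\delta)\bigr).$$

Here $f=0$ on $[0,\alpha_2]$, and beyond $\alpha_2$

$$f=\cot\frac\alpha2\,\sqrt{w^2-1}=2\sqrt{(1-|\mu|)(|\mu|-\eta)\Bigl(1-\frac\eta{1+|\mu|}\Bigr)}.$$

This expression is at most $1$ and is log-concave in $|\mu|$, so $f$ is unimodal. The intervals $[a_j-\delta,a_j+\delta]$ are disjoint, so the sum is at most $1$.

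Assume that $|\operatorname{Im}\Phi|\le|\Gamma|^2$. Then

$$2s\delta\le\frac1{2s}+|\Gamma|^2, \tag{3.2}$$

and we must show that $1-S>|\Gamma|^2$.

For $a_j<\pi/2$, put $\mu_j=\cos a_j$. Concavity of $F$ and the arithmetic–geometric mean inequality give

$$F(a_j-\delta)+F(a_j+\delta)\le2F(a_j)\le F_0(a_j)\Bigl(2+\frac\eta{\mu_j}-\frac\eta{1-\mu_j}\Bigr).$$

The only other nodes that can lie in the band are $\pi/2\pm\delta$. There we use $F\le W$ and obtain

$$S\le t_s-\ell_s\eta+\frac{\sqrt{1+\delta}}s\Bigl(\sqrt{\eta+\sin\delta}+\sqrt{(\eta-\sin\delta)_+}\Bigr),$$

where

$$\ell_s=\frac1s\sum_{a_j<\pi/2}F_0(a_j)\Bigl(\frac1{1-\mu_j}-\frac1{\mu_j}\Bigr).$$

Direct evaluation gives $\ell_3>2.67$. For $s\ge5$, keep only $j=1$ in the positive part, and bound the negative part by $\frac1\pi\int_0^{\pi/2}\sqrt{1+\sec\alpha}\,d\alpha=1$. This gives $\ell_s\ge1.362\cdot8s/\pi^2-1\ge0.9s$.

The sum of the two square roots is at most $\max\{2\sqrt\eta,\sqrt\delta+\sqrt\eta\}$. Maximizing over $\eta$, we find

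$$S\le t_s+\max\Bigl\{\frac{1+\delta}{s^2\ell_s},\ \frac{\sqrt{\delta(1+\delta)}}s+\frac{1+\delta}{4s^2\ell_s}\Bigr\}. \tag{3.3}$$

Let $s\ge5$. By (3.2) and Lemma 3.2, $\delta\le0.344s^{-2}<0.0138$. Therefore

$$S-t_s+|\Gamma|^2\le0.591s^{-2}+4.99s^{-3}\le0.711s^{-3/2}<1-t_s,$$

where the last step is Lemma 3.1.

Let $s=3$. Then (3.2) and Lemma 3.2 give $\delta<0.057$, and we use this to improve the bound on $\Gamma$. The two values of $\operatorname{Re}g$ at $\pi/6\pm\delta$ have a sum in $[1.458,2]$. The values at $\pi/2\pm\delta$ lie in $[-1,-0.61]$. The values at $5\pi/6\pm\delta$, where $w<-2.4$, lie in $[-0.22,0]$. Hence $|\operatorname{Re}\Gamma|\le\frac16$. Also $|\operatorname{Im}\Gamma|\le\frac16$, because $r$ is unimodal and at most $1$.

So $|\Gamma|^2\le\frac1{18}$, and (3.2) improves to $\delta\le\frac1{27}$. Since $t_3=\frac23F_0(\frac\pi6)<0.8475$, (3.3) gives $1-S>0.076>\frac1{18}$. ∎

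**THEOREM 3.1 (Parity at a single interface).** *Consider the conditions*

$$\det(I+H)\ne0,\qquad |H_{21}|<|1-H_{22}|. \tag{3.4}$$

*(a) For every $s$ and $\eta$, they hold at $\Lambda=1$.*

*(b) For odd $s\ge3$, they hold for all $|\Lambda|\ge1$ and all $\eta\in[0,\frac12]$.*

*(c) For even $s$ and $\eta=0$, $\det(I+H)$ has a real zero $\Lambda_0<-1$.*

*Proof.* (a) This follows from $H(1)=\operatorname{diag}(u,-v)$.

(b) The function $\langle(g+v)/q\rangle$ is holomorphic in $|\Lambda|>1$, including infinity. It is continuous up to the circle, where its real part is $S'\ge0$. Since $\operatorname{Re}\nu\ge0$, the maximum principle gives

$$\operatorname{Re}\Psi\ge1,\qquad \operatorname{Re}\bigl((1+\nu)(1-H_{22})\bigr)\ge1-\max S' .$$

Lemma 3.2 now gives the second condition in (3.4).

For $t\ge0$ let $\Delta_t=(1+\nu)^{-2}\bigl((\Phi+t)\Psi-\Gamma^2\bigr)$, so that $\Delta_0=\det(I+H)$. This function is continuous on $|\Lambda|\ge1$, and $\Delta_t(1)=(1+u)(1-v)\neq0$. By Lemma 3.3 and $|\Psi|\ge1$, it has no other zero on the circle either. Hence its number of zeros in $|\Lambda|>1$, including infinity, is independent of $t$. The real part of $\Phi=1+(1+u)\nu+\langle q(g-u)\rangle$ is bounded below, so there are no zeros for large $t$.

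(c) At $\Lambda=-1$ the numbers $\Phi,\Psi,\Gamma$ are real, with $\Phi=1-t_s<0$ and $\Psi\ge1$. Thus $\det(I+H)<0$. The determinant is real on $(-\infty,-1]$ and tends to $1$ at infinity. ∎

## 4. An even number of sweeps.

We first show that a fast rate requires $\omega$ to be close to $2$.

**LEMMA 4.1.** *Suppose that $\varepsilon\ge\varepsilon_0$ for a fixed $\varepsilon_0>0$, or that $s=1$ and $\varepsilon\ge Kh$ for a sufficiently large constant $K$. Then, for small $h$,*

$$\rho(M_s(\omega))\ge e^{-Ch^2/\varepsilon}.$$

*In the first case, $C$ and the bound on $h$ also depend on $\varepsilon_0$.*

*Proof.* Let $L=I-P^{-1}A_0$ be the SOR matrix of the strips. Then $M_s=I-(I-L^s)A_0^{-1}A$. So $\Lambda=(y-1)/(y+1)$ is an eigenvalue if $yA-E-Z$ is singular, where

$$Z=A_0(I+L^s)(I-L^s)^{-1}=\frac1s\sum_{\varrho^s=1}A_0(I+\varrho L)(I-\varrho L)^{-1}.$$

The summand with $\varrho=1$ is $\varepsilon I+\Sigma T$.

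The other summands have positive semidefinite Hermitian parts, because $L$ is a contraction in the $A_0$-norm. They are also bounded when $\varepsilon\ge\varepsilon_0$. Indeed, the singular value decomposition of the red-black coupling splits $L$ orthogonally into bounded $2\times2$ blocks, whose eigenvalues lie in $[0,1)$ or have modulus $\omega-1$. Thus $Z=(\varepsilon/s)I+Z'$, with $\|Z'\|\le C$ and $Z'+Z'^T\succeq0$.

Restrict to $V_{\pi h}$, and let $J$ act on every row. It commutes with $T$ and $E$, and anticommutes with $\Sigma$. Hence $JA_0$ and $J(\varepsilon I+\Sigma T)$ are symmetric. So is $JZ$, since $Z$ is $A_0$ times a real rational function of $A_0^{-1}(\varepsilon I+\Sigma T)$. Grouping the first and second coordinates, we have

$$J(yA-E-Z)=\begin{bmatrix}Y_+&X\\X^T&-Y_-\end{bmatrix},\qquad\|X\|\le C.$$

Put $y_0=\varepsilon/(2s(1-\cos\pi h))$. On the second coordinates $A\succeq\frac12I$, so $Y_-\succeq\frac y4I$ for $y\ge y_0$ and small $h$. The Schur complement $Y_++XY_-^{-1}X^T$ is positive definite for large $y$. At $y=y_0$, since $\psi^TE\psi\ge0$, its quadratic form on $\psi$ is at most

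$$-\frac\varepsilon{2s}+\frac{Ch^2}\varepsilon<0 .$$

Hence it is singular for some $y>y_0$. ∎

**THEOREM 4.1 (Even sweep counts).** *Let $s$ be even. There are $\omega_s<2$ and $m_0$, depending only on $s$, such that for $m\ge m_0$ and all $p\ge2$,*

$$\rho(M_s(\omega))>1\quad\text{for }\omega_s\le\omega<2,\qquad\text{and}\qquad ch^2\le R_s\le Ch^2 .$$

*Proof.* Take a small closed disk in $|\Lambda|>1$, centered at the zero $\Lambda_0$ of Theorem 3.1(c). Choose it so that $\det(I-H)\det(I+H)$, with $\varepsilon=\eta=0$, does not vanish on its boundary. Let $\mathbf H_0$ be the corresponding block diagonal matrix. Then $\|(I-\mathbf H_0)^{-1}\|$ is bounded on the boundary, independently of $p$.

Take $\theta=\pi h$. On the disk, $|g_\pm|$ stays bounded away from $1$ for small $\varepsilon$. By (2.6), $\|\mathbf H-\mathbf H_0\|\to0$ as $\varepsilon\to0$ and $m\to\infty$, uniformly in $p$. So, for small $\varepsilon$ and large $m$, every matrix on the segment from $I-\mathbf H_0$ to $I-\mathbf H$ is invertible on the boundary. By the argument principle, $\det(I-\mathbf H)$ has a zero in the disk, and by (2.4) this zero is an eigenvalue.

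Lemma 4.1, applied for $\omega\le\omega_s$, now gives $R_s\le Ch^2$.

For the lower bound take $\omega=1$, so that $M_s(1)$ is nonnegative. Starting from $\psi$, induction over the point updates shows that every updated value is at most the corresponding entry of $(T+E)\psi=(\cos\pi h)\psi$. Hence $\rho(M_s(1))\le\cos\pi h$. ∎

## 5. An odd number of sweeps.

Scott and Xie observed that an energy condition need only hold on eigenvectors [10, Theorem 3.2]. We show that (3.4) forces $x^*Ex>0$ on the eigenvectors that matter.

**LEMMA 5.1.** *Let $\mathcal K$ be a closed subset of $\{|\Lambda|\ge1\}$ on which (3.4) holds for all $\eta\in[0,\frac12]$. There are $K,\delta_0,c>0$, depending only on $s$ and $\mathcal K$, with the following property. If $K/m\le\varepsilon\le\delta_0$, every eigenvalue of $M_s(\omega)$ within distance $\delta_0$ of $\mathcal K$ satisfies $|\Lambda|\le e^{-ch^2/\varepsilon}$.*

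*Proof.* We may assume that $|\Lambda|\ge e^{-2sh^2/\varepsilon}$, so that Lemma 2.1 applies, and that the eigenvector $x$ lies in one $V_\theta$. By (2.3), $x_\partial\ne0$. Also $|\Lambda|\le\|M_s\|\le C$.

Let $H'$ be the matrix of Section 3 at the point of $\mathcal K$ nearest to $\Lambda$. The function $\gamma$ extends continuously to each closed half-plane, and the two extensions agree for real $|w|\ge1$. Together with Lemma 2.1, this shows that $\mathbf H(\Lambda)$ differs by $o(1)$ from the block diagonal matrix built from $H'$. Here $o(1)$ is uniform as $\delta_0\to0$ and $K\to\infty$.

Let $\xi,\xi'\in\mathbb C^2$ be the values of $x$ on the two sides of a cut. Up to errors whose total norm over all cuts is $o(1)\|x_\partial\|$, we have $\xi=H'\xi'$ and $\xi'=H'\xi$. By compactness, (3.4) holds with uniform margins. Its first condition gives $\xi=\xi'$, and its second then gives $|\xi_2|\le(1-c)|\xi_1|$, both up to such errors. Consequently

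$$x^*Ex=\tfrac12\sum_{\text{cuts}}\operatorname{Re}(\xi^*J\xi')\gtrsim\|x_\partial\|^2. \tag{5.1}$$

By (2.1), each sweep decreases $y^*A_0y-2\operatorname{Re}(y^*Ex)$ by $\varepsilon\|x^{t+1}-x^t\|^2$. Put $\mathcal D=\sum_{t<s}\|x^{t+1}-x^t\|^2$, which is positive because $Ax\neq0$. Summation over the sweeps yields

$$(1-|\Lambda|^2)\|x\|_A^2=\varepsilon\mathcal D+|1-\Lambda|^2x^*Ex. \tag{5.2}$$

Hence $|\Lambda|<1$. It remains to estimate $1-|\Lambda|^2$.

Let $\lambda$ be the $s$th root of $\Lambda$ nearest to $1$. Put $y=y_\lambda$ and $\sigma=|\lambda-1|\asymp|\Lambda-1|$. The other roots stay away from $1$, so the discrete Parseval identity gives

$$\sigma^2\|y\|^2+\|x-y\|^2\lesssim\mathcal D. \tag{5.3}$$

Moreover $\pi_\lambda=1+O(\sigma)$, while $\pi_{\lambda'}=O(\sigma)$ for the other roots $\lambda'$. Since $G$ is bounded, (2.3) gives

$$\|(x-y)_\partial\|\lesssim\sigma\|x_\partial\|,\qquad Ay=(1-\lambda)Py+E(\pi_\lambda x-y). \tag{5.4}$$

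We have $\Sigma T=\Sigma-\Sigma A-\Sigma E$, where $y^*\Sigma Ty$ is imaginary and $y^*\Sigma y$ is real. With (2.1) and $\|Ay\|^2\le2\|y\|_A^2$, this implies

$$|y^*Py|\lesssim\|y\|\,\|y\|_A+\varepsilon\|y\|^2+\|x_\partial\|^2 .$$

Multiplying the equation in (5.4) by $y^*$, we conclude that

$$\|y\|_A^2\lesssim\sigma^2\|y\|^2+\sigma\bigl(\varepsilon\|y\|^2+\|x_\partial\|^2\bigr). \tag{5.5}$$

By (5.3), it follows that $\|x\|_A^2\lesssim\mathcal D+\sigma^{-1}(\varepsilon\mathcal D+\sigma^2\|x_\partial\|^2)$. Comparison with (5.1) and (5.2) gives

$$1-|\Lambda|^2\gtrsim\min\{\varepsilon,\sigma\}.$$

If $\sigma\ge\varepsilon$ we are done, since $\varepsilon\ge h^2/\varepsilon$. If $\sigma<\varepsilon\le\delta_0$, then (5.4) gives $\|x_\partial\|\lesssim\|y_\partial\|$, and in particular $y\neq0$. We have $\|y\|^2\lesssim h^{-2}\|y\|_A^2$. The Cauchy–Schwarz inequality along the columns gives

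$$\|y_\partial\|^2\le8pn\|y\|_A^2\lesssim\varepsilon h^{-2}\|y\|_A^2 .$$

So (5.5) implies $1\lesssim\sigma\varepsilon h^{-2}$, that is, $\sigma\gtrsim h^2/\varepsilon$. ∎

**THEOREM 5.1 (Odd sweep counts).** *Let $s\ge3$ be odd. There are $K$ and $m_0$, depending only on $s$, such that for $m\ge m_0$ and all $p\ge2$,*

$$\omega=\frac2{1+K/m}\qquad\text{gives}\qquad\rho(M_s(\omega))\le e^{-ch/p}.$$

*In particular $R_s\ge ch/p$.*

*Proof.* By Theorem 3.1(b), Lemma 5.1 applies with $\mathcal K=\{|\Lambda|\ge1\}$ and $\varepsilon=K/m$. The eigenvalues that it does not cover have modulus less than $1-\delta_0$. Finally, $h^2/\varepsilon\ge h/(2Kp)$. ∎

## 6. One sweep: the JSOR method.

For $s=1$ and $\eta=0$ we have $\Phi=\Psi=-\Gamma=1$ at $\Lambda=-1$. So $\det(I+H)$ vanishes on the unit circle, and JSOR is a borderline case. Its cost is a logarithm.

**THEOREM 6.1 (Red-black JSOR).** *For large $m$ and all $p\ge2$, $R_1\ge ch/(p\log m)$. For each fixed $p\ge2$ and large $m$, $R_1\le C_p\,h/\log m$.*

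*Proof.* After conjugation by $D_z$, the matrix in (2.4) becomes $GQ$, where $Q=z^{-1}D_z^{-1}\hat ED_z$. In grid coordinates $Q$ is a permutation matrix with weights $1$ and $z^{-2}$. Hence $\|Q\|\le\max\{1,|z|^{-2}\}$.

*Lower bound.* Take $\varepsilon=K_1(\log m)/m$. By Theorem 3.1(a) and Lemma 5.1 with $\mathcal K=\{1\}$, the eigenvalues within $\delta_0$ of $1$ have modulus at most $e^{-ch^2/\varepsilon}$.

Now let $|z^2-1|>\delta_0$ and $|z|\ge e^{-h^2/\varepsilon}$. Then either $|\sin\arg z|\ge c$ or $|z|\ge1+c$. In the first case $\kappa_\pm\ge c\varepsilon$ by Lemma 2.1. In the second case the same bound holds because $2\zeta\mp\cos\theta$ stays away from $[-1,1]$. By (2.6),

$$\|GQ\|\le\Bigl(e^{-c\varepsilon}+\frac2{\sinh cm\varepsilon}\Bigr)e^{2h^2/\varepsilon}<1$$

for large $K_1$ and $m$. Such a $z^2$ is not an eigenvalue, so $R_1\gtrsim h^2/\varepsilon$.

*Upper bound.* Constants may now depend on $p$. By Lemma 4.1, it suffices to prove divergence for $\varepsilon\le c_0(\log m)/m$, with some small $c_0>0$. Suppose instead that $\mathcal F=\det(I-GQ)$ has no zero in $|z|>1$. Choose $\theta=\pi/3+O(h)$.

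Near $z=i$ we use the conformal coordinate $\xi=\zeta/i$. Then $z=i+O(|\xi|+\varepsilon)$, and $\operatorname{Re}\xi>\varepsilon$ implies $|z|>1$. For small $\xi$ with $\operatorname{Re}\xi>0$,

$$g_\pm=\exp\bigl(-i\arccos(2i\xi\mp\cos\theta)\bigr),\qquad -\log|\tau_\pm|\asymp m\operatorname{Re}\xi .$$

In $\mathcal F$, freeze $z=i$, $g_+=e^{-2\pi i/3}$ and $g_-=e^{-\pi i/3}$, but regard $\tau_\pm$ in (2.5) as free variables. This gives a rational function $\mathcal P$, independent of $m$, such that

$$\mathcal F=\mathcal P(\tau_+,\tau_-)+O(|\xi|+\varepsilon+h)\qquad\text{for }m\operatorname{Re}\xi\ge1. \tag{6.1}$$

At $z=i$, $Q$ acts across each cut as $\left[\begin{smallmatrix}0&-1\\1&0\end{smallmatrix}\right]$. Hence

$$\mathcal P(0,0)=(1+g_+g_-)^{2(p-1)}=0,\qquad \mathcal P(0,\infty)=(1+g_+/g_-)^{2(p-1)}\ne0 .$$

So the lowest nonzero homogeneous part $\mathcal P_k$ of the Taylor series of $\mathcal P$ at the origin has degree $k\ge1$. Fix $\beta$ with $|\beta|=1$ and $\mathcal P_k(\beta,1)\ne0$.

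We have $\tau_+/\tau_-=e^{-im\vartheta(\xi)}$, where

$$\vartheta(\xi)=\pi-\arccos(\cos\theta-2i\xi)-\arccos(\cos\theta+2i\xi).$$

This function is even and is real on the imaginary axis, and $|\vartheta''(0)|\asymp1$. Therefore $\tau_+/\tau_-=\beta$ at some imaginary $\xi_0=O(m^{-1/2})$.

Write $\xi=\xi_0+(X+iY)/m$, and consider the rectangle

$$X_1\le X\le m^{1/6},\qquad |Y|\le m^{1/4},\qquad X_1=m\varepsilon+X_0,$$

where $X_0\ge2$ is a large constant. On this rectangle $\tau_+/\tau_-=\beta+o(1)$, and the error in (6.1) is $O(m^{-1/2})$.

For $X>m\varepsilon+1$ and $\xi$ in a fixed small disk, $\mathcal F$ is bounded and has no zeros. So $V=\log(C/|\mathcal F|)$ is a positive harmonic function there. We bound it on the sides of the rectangle.

* On the left side, $|\mathcal P|\gtrsim|\tau_-|^k\ge e^{-CX_1}$. If $c_0$ is small, this dominates the error in (6.1). Thus $V\le CX_1$.
* On the right side, $\|GQ\|\le1-cm^{-5/6}$. Thus $V\le C\log m$.
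* On the other two sides, integrate Harnack's inequality $|\nabla V|\le2V/(X-m\varepsilon-1)$ horizontally from the right side. This gives $V\le Cm$.

By the maximum principle,

$$V\le CX_1+C\,\frac{X\log m}{m^{1/6}}+Cm\cos\bigl(Xm^{-1/6}\bigr)\frac{\cosh(Ym^{-1/6})}{\cosh(m^{1/12})}.$$

At $X=\log m$, $Y=0$, this gives $V\le Cc_0\log m+O(1)$. But (6.1) and $\mathcal P(0,0)=0$ give $|\mathcal F|\le Cm^{-c}$ at the same point, so $V\ge c\log m-O(1)$. The constants $c$ and $C$ do not depend on $c_0$, and we have a contradiction when $c_0$ is small. ∎

## 7. Conclusions.

For red-black sweeps on a fixed number of equal strips of even width, Theorems 4.1, 5.1 and 6.1 give

$$\frac{R_1}{R_2}\asymp\frac1{h\log(1/h)},\qquad\frac{R_3}{R_1}\gtrsim\log\frac1h\qquad(h\to0),$$

with constants depending on $p$. The same holds with $2$ replaced by any fixed even number, and $3$ by any fixed odd number greater than one. The work per iteration changes only by a constant factor, so these comparisons also hold per unit of work.

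A second sweep therefore removes the order-of-magnitude gain from overrelaxation, and JSOR is not asymptotically the best incomplete block Jacobi method. Three sweeps, with a single parameter and one data exchange per iteration, are enough to match the order of exact strip solves.

We have not proved a matching upper bound on $R_s$ for odd $s\ge3$. We have also not treated values of $s$ that grow with $1/h$. Finally, the analysis uses the red-black ordering in an essential way, and it makes no claim about the natural ordering used in Section 5 of [10].
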